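# Tight approximation thresholds for the expected maximum of independent Gaussian scores over tractable feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $k$ entries from a set $X\subseteq\{0,1\}^n$ so as to maximize the expected maximum of their scores. A score is a linear function of independent Gaussian variables with nonnegative means, and deterministic linear optimization over $X$ is available as an oracle. For two entries, we show that the optimal approximation ratio is $1/\sqrt2$. When all entries have the same mean, we determine the optimal ratio for every $k$. It rises to $\sqrt{2/3}$ for three entries, falls to $0.671\ldots$ for four, and is asymptotic to $1/\sqrt{\pi\ln k}$. The same ratio is optimal for arbitrary nonnegative means when $k\ge64$ is even. Exceeding it requires exponentially many oracle calls, and is NP-hard on explicit sets that admit polynomial-time linear optimization. The matching algorithm never uses more than three distinct entries. Its analysis for $k\ge3$ uses a recent Gaussian comparison theorem of Mulgund.

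## 1 Introduction

Take $n$ independent standard normal variables, and score a binary vector by the sum of the variables that it selects. The better of two complementary vectors has expected score $\sqrt{n/(2\pi)}$. Two vectors that differ in half of their coordinates obtain a $1/\sqrt2$ fraction of this amount. Each vector alone has expected score zero, so the deterministic problem, in which variables are replaced by their means, sees no difference between the two pairs.

Bergman, Cardonha, Imbrogno and Lozano (2021) study the optimization of the expected maximum of two Gaussian linear functions. They prove NP-hardness using correlated variables and give an exact cutting-plane algorithm. For makespan minimization on two machines with uncorrelated jobs, they show that solving the deterministic problem suffices. They leave the selection of three or more functions for future work. This paper asks how far the reduction to deterministic optimization extends on the maximization side. If the variables are independent, and linear functions with arbitrary coefficients can be optimized over the feasible entries, what fraction of the optimum can be guaranteed?

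Problems of this form arise in fantasy sports contests that allow several entries (Hunter et al. 2016, Haugh and Singal 2021). The closest guarantees that we know of concern other settings. Drygala et al. (2025) obtain a constant ratio for matroids with independent Bernoulli weights. Mehta et al. (2020) give an approximation scheme for choosing among explicitly listed independent variables. Nikolova (2010) shows that a linear optimization oracle yields an approximation scheme for minimizing the mean plus a multiple of the standard deviation of a single solution. With zero means, our problem is related to the search for diverse solutions (Hanaka et al. 2023). We know of no earlier tight ratio for it.

Our contributions are as follows. The constants $\rho_k$ are defined in Section 2, and the variables are independent throughout.

- For every fixed $k\ge2$, a ratio above $\rho_k$ needs exponentially many oracle calls, even for standard normal variables. It is also NP-hard on sets that admit polynomial-time linear optimization (Theorem 1).
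- If negative means are allowed, the same holds for every positive constant ratio (Proposition 1).
- For nonnegative means, one algorithm attains $\rho_k-\varepsilon$ when $k=2$, when $k\ge64$ is even, and for every $k$ when all entries have the same mean. In the remaining cases it attains at least $0.78\rho_k$ (Theorem 2).

Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 presents and analyzes the algorithm. Section 5 concludes, and the Appendix contains two numerical estimates.

## 2 Problem Description

Let $Y_j\sim\mathcal N(\mu_j,\sigma_j^2)$, $j=1,\dots,n$, be independent, with rational $\mu_j$ and $\sigma_j^2$. An *entry* is an element $x$ of a nonempty set $X\subseteq\{0,1\}^n$, and its score is $Z(x)=\sum_jY_jx_j$. We study

$$
\mathrm{OPT}=\max_{x^1,\dots,x^k\in X}V(x^1,\dots,x^k),\qquad V(x^1,\dots,x^k)=\mathbb E\Big[\max_i Z(x^i)\Big].\tag{P$_k$}
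$$

Entries may be repeated. For $k=2$, this is the problem of Bergman et al. with feasible region $X\times X$. The set $X$ is accessed through an *oracle* that, given $c\in\mathbb Q^n$, returns some maximizer of $\langle c,x\rangle$ over $X$.

Write $m(x)=\langle\mu,x\rangle$ and $p(x)=(\sigma_jx_j)_j$. Then $Z(x)=m(x)+\langle g,p(x)\rangle$ for a standard Gaussian vector $g$. Distances between entries always refer to the points $p(x)$. Translating all these points by a common vector does not change $V$.

Let $\phi$ and $\Phi$ be the standard normal p.d.f. and c.d.f., and let $\alpha=\sqrt{2/\pi}$. Two entries at distance $\theta>0$ satisfy (Clark 1961)

$$
V(x,x')=\Phi(\tau)m(x)+\Phi(-\tau)m(x')+\theta\phi(\tau),\qquad \tau=\frac{m(x)-m(x')}{\theta}.\tag{1}
$$

The range of three numbers is half the sum of their pairwise distances. By the symmetry of $g$, any three points therefore satisfy

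$$
\mathbb E\max_{i\le3}\langle g,p_i\rangle=\frac\alpha4\cdot\operatorname{perimeter}(p_1,p_2,p_3).\tag{2}
$$

### 2.1 The thresholds

Let $e_k$ be the expected maximum of $k$ independent standard normal variables. Let $M_k=\max_i\langle g,v_i\rangle\ge0$, where $v_1,\dots,v_k$ are the unit vertices of a centered regular simplex. Define

$$
c_k=\mathbb E M_k=\sqrt{\frac k{k-1}}\;e_k,\qquad
\gamma_k=\sup_{d\ge1}\ \max_{s_1,\dots,s_k\in\{\pm1\}^d}\frac{\mathbb E\max_i\langle g,s_i\rangle}{\sqrt d},
$$

and

$$
\rho_2=\frac1{\sqrt2},\qquad \rho_k=\frac{\alpha}{\gamma_k}\quad(k\ge3).
$$

We use the following result from a recent preprint. The lower bounds of Section 3 and the guarantee for $k=2$ do not depend on it.

**Simplex comparison** (Mulgund 2026, Theorem 1.1 and Corollary 6.1). *For any unit vectors $u_1,\dots,u_k$ and any nondecreasing function $f$ for which the expectations are finite, $\mathbb E f(\max_i\langle g,u_i\rangle)\le\mathbb E f(M_k)$.*

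In particular, $\gamma_k\le c_k$. For a bound in the other direction, let $s_1,\dots,s_k$ be the rows of the matrix whose columns are all sign vectors of length $k$ with $\lfloor k/2\rfloor$ positive entries. Their normalized inner products equal $-1/(k-1)$ for even $k$ and $-1/k$ for odd $k$. Hence

$$
\gamma_k=c_k\ \ (k\text{ even}),\qquad \sqrt{1-k^{-2}}\;c_k\le\gamma_k\le c_k\ \ (k\text{ odd}).\tag{3}
$$

For three normalized sign vectors, the squared pairwise distances sum to at most $8$. So the perimeter is at most $\sqrt{24}$, which the configuration above attains, and (2) gives $\gamma_3=\alpha\sqrt{3/2}$.

| $k$ | 2 | 3 | 4 | 6 | 20 | 150 |
|---|---|---|---|---|---|---|
| $\rho_k$ | $\sqrt{1/2}$ | $\sqrt{2/3}$ | 0.671 | 0.575 | 0.416 | 0.300 |

Since $e_k\sim\sqrt{2\ln k}$, we have $\rho_k\sim1/\sqrt{\pi\ln k}$.

## 3 Computational Complexity

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon>0$, and let the $Y_j$ be independent standard normal variables.*

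*(a) There is $\kappa>0$ such that the following holds for infinitely many $n$. For every randomized algorithm making at most $e^{\kappa n}$ oracle calls, there is an instance on which it attains ratio $\rho_k+\varepsilon$ with probability at most $e^{-\kappa n}$.*

*(b) There is a family of succinctly described sets $X$ over which linear optimization takes polynomial time, and on which attaining ratio $\rho_k+\varepsilon$ is NP-hard.*

We first recall a tool from coding theory (Guruswami and Sudan 2000, Sudan et al. 2001). For every fixed $\delta>0$, there is a polynomial-time computable map $C:\{0,1\}^N\to\{\pm1\}^{n'}$, with $n'$ polynomial in $N$, that has the following property. Given $v\in\{\pm1\}^{n'}$, one can list in polynomial time all $a$ with $\langle v,C(a)\rangle\ge\delta n'$. The idea of using such codes to turn an oracle lower bound into NP-hardness is due to Dobzinski and Vondrák (2012).

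*Proof of Theorem 1.* We identify $x$ with the sign vector $s=2x-\mathbf 1$. This does not affect linear optimization, and $V$ equals $\sqrt n/2$ times the *normalized value* $n^{-1/2}\,\mathbb E\max_i\langle g,s_i\rangle$.

Fix a large integer $q$ and let $\delta=1/q$. Let $K=2^q$ if $k=2$, and $K=2$ otherwise. Deleting the all-ones column of the Sylvester–Hadamard matrix of order $K$ leaves $K$ rows that sum to zero and have normalized inner products $-1/(K-1)$. Also fix $k$ vectors in some $\{\pm1\}^d$ with normalized value at least $(1-\delta)\gamma_k$, the first of which is $\mathbf 1$.

Let $n$ be a multiple of $2qd(K-1)$. By repeating coordinates, extend the $K$ rows to a set $H\subseteq\{\pm1\}^n$, and the $k$ vectors to $s_1,\dots,s_k\in\{\pm1\}^n$. Call a sign vector *visible* if it is within Hamming distance $\delta n$ of $H$, and let $W$ be the set of visible vectors. Linear optimization over $W$ is easy: for each $h\in H$, make the at most $\delta n$ most profitable flips.

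For $\xi\in\{\pm1\}^n$, let $T_\xi=\{s_1\circ\xi,\dots,s_k\circ\xi\}$, where $\circ$ is the coordinatewise product.

**Claim 1.** *For $q$ large enough, any $k$ visible vectors have value less than $\rho_k+\varepsilon$ times the value of $T_\xi$, for every $\xi$.*

*Proof.* Multiplication by $\xi$ preserves inner products, so $T_\xi$ has normalized value at least $(1-\delta)\gamma_k$. After division by $\sqrt n$, each visible vector is within distance $2\sqrt\delta$ of an element of $H$. Replacing the vectors by these elements therefore lowers the normalized value by at most $2\sqrt{2\delta\ln k}$.

For $k\ge3$ we have $H=\{\pm\mathbf 1\}$, whose normalized value is $\alpha$. For $k=2$, two elements of $H$ have normalized value at most $\alpha\sqrt{K/(2K-2)}$, while $\gamma_2=\alpha$. In both cases, the resulting bound on the ratio tends to $\rho_k$ as $q\to\infty$. ∎

The next claim shows that an objective can expose an invisible vector only by being strongly correlated with it. The splitting of $c$ used here is the standard one for Rademacher sums (Montgomery-Smith 1990).

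**Claim 2.** *From $c\in\mathbb Q^n$ one can compute $w\in[-1,1]^n$ such that every $t\in\{\pm1\}^n$ with $\langle c,t\rangle>\max_{s\in W}\langle c,s\rangle$ satisfies $\langle w,t\rangle>\delta n$.*

*Proof.* Let $J$ index the $\delta n$ largest values of $|c_j|$, and let $\tau=\max_{j\notin J}|c_j|$. Obtain $w$ by truncating the coordinates of $c/\tau$ to $[-1,1]$, with $w=0$ if $\tau=0$.

The vectors of $H$ sum to zero, so some $h\in H$ has $\sum_{j\notin J}c_jh_j\ge0$. Changing $h$ on $J$ to agree with the signs of $c$ gives a visible vector. Thus

$$
\max_{s\in W}\langle c,s\rangle\ge\sum_{j\in J}|c_j|=\|c-\tau w\|_1+\tau\delta n.
$$

On the other hand, $\langle c,t\rangle\le\|c-\tau w\|_1+\tau\langle w,t\rangle$. The hypothesis on $t$ gives $\tau\langle w,t\rangle>\tau\delta n$, and the claim follows. ∎

For part (a), let $X=W\cup T_\xi$ with $\xi$ uniformly random. Fix an oracle for $W$, and let the oracle for $X$ give the same answer whenever that answer is optimal over $X$.

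Fix the random bits of an algorithm that makes at most $Q$ calls, and run it on $W$. Its queries and its output do not depend on $\xi$. By Claim 2 and Hoeffding's inequality, the run on $X$ is identical except with probability $Qk\,e^{-\delta^2n/2}$. The output contains an element of $T_\xi$ with probability at most $k^22^{-n}$. Outside these two events, the output is infeasible or entirely visible, so it fails by Claim 1. Averaging over the random bits and then fixing $\xi$ proves (a), with $\kappa=\delta^2/8$.

For part (b), let $\Gamma$ be a 3SAT formula with $N$ variables. Let $\xi(a)$ be the concatenation of $2qd(K-1)$ copies of $C(a)$ with alternating signs, and define

$$
X_\Gamma=W\cup\bigcup_{a\text{ satisfies }\Gamma}T_{\xi(a)}.
$$

By Claim 1, a solution with ratio $\rho_k+\varepsilon$ contains an invisible vector if and only if $\Gamma$ is satisfiable. It remains to optimize a linear function $c$ over $X_\Gamma$ in polynomial time.

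Compute $w$ from Claim 2. This vector is the average of $\operatorname{sign}(w-u\mathbf 1)$ over $u\in[-1,1]$, and these sign vectors take at most $n+1$ values $v$. Suppose that $s_i\circ\xi(a)$ is better than every visible vector. Then $\langle v\circ s_i,\xi(a)\rangle>\delta n$ for one of these $v$. So some block of $v\circ s_i$, or its negation, has inner product greater than $\delta n'$ with $C(a)$.

We therefore run the list decoder on every block of every $\pm v\circ s_i$. We keep the listed assignments that satisfy $\Gamma$, and compare their vectors with the best visible vector. This finds an optimum over $X_\Gamma$ in polynomial time. ∎

The same sets show that an assumption on the means is needed.

**Proposition 1.** *If the independent unit-variance variables $Y_j$ may have a common negative mean, then both parts of Theorem 1 hold with $\rho_k+\varepsilon$ replaced by any positive constant.*

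*Proof.* Use the construction with $K=2$, for any $k\ge2$. Let $\mu_j=-A/\sqrt n$ (rounded to a rational) and $\psi(u)=\int_u^\infty(t-u)\phi(t)\,dt$. An entry with $b$ ones has $\mathbb E Z(x)_+=\sqrt b\,\psi(A\sqrt{b/n})$.

Visible entries have $b\le\delta n$ or $b\ge(1-\delta)n$. So, for $\delta\le0.1$, any $k$ of them have value at most $k\sqrt n\max\{\sqrt\delta,\psi(0.9A)\}$.

The entry given by $s_1\circ\xi=\xi$ has $n/4\le b\le2n/3$. This always holds in part (b), and it fails with exponentially small probability in part (a). Pairing this entry with the visible entry $x=0$ gives value at least $\frac12\sqrt n\,\psi(0.82A)$.

The ratio of the two bounds is arbitrarily small if we first take $A$ large and then $\delta$ small. This replaces Claim 1, and the rest of the proof is unchanged. ∎

## 4 Approximation Algorithm

From now on, $\mu\ge0$. For $k\ge3$, define

$$
\eta_k=\frac{\mathbb E(2\alpha-M_k)_+^2}{4\alpha},\qquad
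b_k=\begin{cases}c_k+\eta_k,&3\le k\le63,\\ c_k,&k\ge64.\end{cases}
$$

**Theorem 2.** *Let the $Y_j$ be independent with nonnegative means, and let $k\ge2$ and $\varepsilon>0$. There is a deterministic oracle algorithm, polynomial in the input length, $k$ and $1/\varepsilon$, that returns at most $\min\{k,3\}$ distinct entries with value at least*

*(a) $(\rho_2-\varepsilon)\,\mathrm{OPT}$ if $k=2$;*

*(b) $(\rho_k-\varepsilon)\,\mathrm{OPT}$ if $k\ge3$ and all entries have the same mean;*

*(c) $(\alpha/b_k-\varepsilon)\,\mathrm{OPT}$ if $k\ge3$.*

By (3), $\alpha/b_k=\rho_k$ for even $k\ge64$, and $\alpha/b_k\ge\sqrt{1-k^{-2}}\,\rho_k$ for odd $k\ge65$. The Appendix shows that $\alpha/b_k>0.78\rho_k$ for every $k\ge3$.

### 4.1 A Column-Generation Framework

For a distribution $\nu$ on entries, let $A_\nu=\mathbb E_\nu m(x)$. Let $z_\nu=\mathbb E_\nu p(x)$ be its barycenter, and let $\operatorname{Var}_\nu=\mathbb E_\nu\|p(x)-z_\nu\|^2$. For $S\subseteq X$ and $\lambda\ge0$, define

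$$
U_S(\lambda)=\max_{\nu\text{ on }S}\,(\operatorname{Var}_\nu+\lambda A_\nu),\qquad F_{z,\lambda}(x)=\|p(x)-z\|^2+\lambda m(x).
$$

For an explicit set $S$, computing $U_S(\lambda)$ is a concave quadratic program with rational data, which can be solved in polynomial time (Kozlov et al. 1979). For every $z$, we have $U_S(\lambda)\le\max_{x\in S}F_{z,\lambda}(x)$. If $\nu$ is optimal, the first-order conditions give

$$
F_{z_\nu,\lambda}(x)\le U_S(\lambda)\ \text{ for all }x\in S,\quad\text{with equality on the support of }\nu.\tag{4}
$$

Because $x_j^2=x_j$, the function $F_{z_\nu,\lambda}$ is affine on $X$, with rational coefficients when $\nu$ and $\lambda$ are rational. One oracle call maximizes it.

Fix a tolerance $0<\epsilon\le1/(10k^2)$. Let $x^0$ be an entry of maximum mean, and let $\bar m=m(x^0)$. The procedure $\mathrm{Core}(\lambda)$ below is the core-set method for enclosing balls of Bădoiu and Clarkson (2003), with an added linear term.

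**Procedure $\mathrm{Core}(\lambda)$**

1. Set $S=\{x^0\}$.
2. Compute an optimal $\nu$ for $U_S(\lambda)$, and an entry $x\in X$ that maximizes $F_{z_\nu,\lambda}$.
3. If $F_{z_\nu,\lambda}(x)\le(1+\epsilon)U_S(\lambda)$, return $S$. Otherwise, add $x$ to $S$ and go to Step 2.

**Algorithm 1**

1. Set $B_0=\mathrm{Core}(0)$ and $R_0^2=U_{B_0}(0)$.
2. If $R_0>0$ and $\bar m>0$, run $\mathrm{Core}(\lambda_i)$ for $\lambda_i=(1+\epsilon)^i\epsilon R_0^2/\bar m$, $i=0,1,\dots$, up to the first $\lambda_i\ge R_0^2/(\epsilon\bar m)$.
3. For each pair of entries in $B_0$, find an entry of $X$ farthest from their midpoint.
4. Let $B$ contain all entries found. Return the best pair in $B$ if $k=2$, and the best triple in $B$ otherwise, allowing repetitions.

The value of a triple is a two-dimensional Gaussian integral. Its integrand has Lipschitz constant at most the diameter of the triple, which is at most $2V/\alpha$. So Step 4 can be carried out with relative error $\epsilon$ in polynomial time. We let $L$ denote the exact best value in Step 4.

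**Proposition 2.** *Algorithm 1 makes $O(\epsilon^{-4})$ oracle calls, and $U_X(\lambda)\le(1+3\epsilon)U_B(\lambda)$ for all $\lambda\ge0$.*

*Proof.* Consider an iteration of $\mathrm{Core}(\lambda)$ that does not stop. Let $G=F_{z_\nu,\lambda}(x)\ge U_X(\lambda)$ and $\Delta=G-U_S(\lambda)\ge\epsilon G/2$. Replacing $\nu$ by the mixture that gives weight $t$ to $x$ and $1-t$ to $\nu$ raises the objective by

$$
t\Delta-t^2\|p(x)-z_\nu\|^2\ge t\Delta-t^2G.
$$

For $t=\Delta/(2G)$, this is at least $\epsilon^2U_X(\lambda)/16$. So each run has $O(\epsilon^{-2})$ iterations and ends with $U_X(\lambda)\le(1+\epsilon)U_S(\lambda)$. Step 2 has $O(\epsilon^{-1}\log\epsilon^{-1})$ runs, and Step 3 makes $O(\epsilon^{-4})$ calls.

For every $\lambda$, we have $U_X(\lambda)\le(1+\epsilon)R_0^2+\lambda\bar m$ and $U_B(\lambda)\ge\max\{R_0^2,\lambda\bar m\}$. This proves the inequality when Step 2 is skipped, and when $\lambda$ lies outside the range of the grid. For $\lambda_i\le\lambda\le\lambda_{i+1}$,

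$$
U_X(\lambda)\le(1+\epsilon)U_X(\lambda_i)\le(1+\epsilon)^2U_B(\lambda).\qquad∎
$$

Theorem 2 follows from Propositions 3, 5 and 7 below, with $\epsilon$ a small multiple of $\min\{\varepsilon,k^{-2}\}$.

### 4.2 Two Entries

**Proposition 3.** *If $k=2$, then $\mathrm{OPT}\le(1+3\epsilon)\sqrt2\,L$.*

*Proof.* Define

$$
\Psi(S)=\max_{\nu\text{ on }S}\big(A_\nu+\alpha\sqrt{\operatorname{Var}_\nu}\big)=\inf_{\lambda>0}\Big(\frac{U_S(\lambda)}\lambda+\frac{\alpha^2\lambda}4\Big).
$$

The second equality is Sion's minimax theorem, applied to $A_\nu+\operatorname{Var}_\nu/\lambda+\alpha^2\lambda/4$. This function is concave in $\nu$ and convex in $\lambda$. Proposition 2 gives $\Psi(X)\le(1+3\epsilon)\Psi(B)$.

We next show that $\mathrm{OPT}\le\Psi(X)$. The square $[-|\tau|,|\tau|]^2$ lies in the disc of radius $\sqrt2|\tau|$, so $(2\Phi(\tau)-1)^2\le1-e^{-\tau^2}$. Equivalently, $\phi(\tau)\le\alpha\sqrt{\Phi(\tau)\Phi(-\tau)}$. Let $\nu$ put masses $\Phi(\tau)$ and $\Phi(-\tau)$ on the two entries in (1). Then $\operatorname{Var}_\nu=\theta^2\Phi(\tau)\Phi(-\tau)$, and so $V(x,x')\le A_\nu+\alpha\sqrt{\operatorname{Var}_\nu}$. The case $\theta=0$ is immediate.

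It remains to show that $\Psi(B)\le\sqrt2L$. Two entries of $B$ with means $m,m'$ at distance $\theta$ have value at least $(m+m'+\alpha\theta)/2$. Hence

$$
\alpha^2\theta^2\le(2L-m-m')^2=4(L-m)(L-m')+(m-m')^2.
$$

Draw the two entries independently from a distribution $\nu$ on $B$, and write $A=A_\nu$. Since $0\le m\le L$, the variance of $m$ is at most $A(L-A)$. Taking expectations gives

$$
\alpha^2\operatorname{Var}_\nu\le2(L-A)^2+A(L-A)=2(L-A)(L-A/2)\le2(L-3A/4)^2.
$$

As $3\sqrt2/4>1$, we obtain $A+\alpha\sqrt{\operatorname{Var}_\nu}\le\sqrt2L$. ∎

### 4.3 Selecting Three Entries

Among sets with a given circumradius, a segment has the smallest mean width (Linhart 1977). We need a stronger statement, in which three points suffice and each of them contributes its own share. The latter property is what allows unequal means.

**Proposition 4.** *Let $S$ be a finite set of unit vectors whose convex hull contains $0$. Let $u_1,u_2\in S$ be at maximum distance $D$, and let $u_3\in S$ satisfy $\langle u_3,u_1+u_2\rangle\le0$.*

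*(a) We have $\sqrt2\le D\le2$, and the perimeter of $u_1,u_2,u_3$ is at least $2D+\sqrt{4-D^2}$.*

*(b) There is a partition of the space into cells $E_1,E_2,E_3$, one of them possibly empty, with $\mathbb E[\langle g,u_i\rangle\mathbf 1_{E_i}]\ge\alpha\,\mathbb P(E_i)$ for each $i$.*

*Proof.* Since $0$ is in the convex hull, $u_3$ exists and $D\ge\sqrt2$. We have $\|u_3-u_1\|^2+\|u_3-u_2\|^2\ge4$. As $D$ is the longest side, the squares of *any* two sides of the triangle sum to at least $4$.

If $y$ is the longer of the two sides at $u_3$, then $\sqrt2\le y\le D$, and these two sides sum to at least $y+\sqrt{4-y^2}$. This function decreases on $[\sqrt2,2]$, which proves (a).

For (b), if $u_3\in\{u_1,u_2\}$, then $u_2=-u_1$ and two half-spaces suffice. Otherwise the triangle is nondegenerate. It has no obtuse angle, because each squared side is at most $4$. Let $E_i$ be the cone on which $\langle g,u_i\rangle$ is largest.

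Let $\vartheta\le\pi/2$ be the angle at $u_i$. Let $\ell_1\ge\ell_2$ be the adjacent sides, and $\ell_3$ the opposite side. Then $\mathbb P(E_i)=(\pi-\vartheta)/(2\pi)$. The boundary of $E_i$ consists of two half-hyperplanes, each of Gaussian surface measure $\alpha/4$. Integration by parts gives

$$
\mathbb E[g\mathbf 1_{E_i}]=\frac\alpha4\sum_{j\ne i}\frac{u_i-u_j}{\|u_i-u_j\|},\qquad\text{so}\qquad
\mathbb E[\langle g,u_i\rangle\mathbf 1_{E_i}]=\frac\alpha8(\ell_1+\ell_2).
$$

We must therefore show that $\ell_1+\ell_2\ge4(1-w)$, where $w=\vartheta/\pi\le1/2$. Since $\ell_2^2+\ell_3^2\ge4$, the law of cosines shows that it suffices to prove

$$
\ell_1+\ell_2\ge2(1-w)\sqrt{\ell_1^2+2\ell_2^2-2\ell_1\ell_2\cos\vartheta}.
$$

The right side is convex in $\ell_2$, and $\ell_1\cos\vartheta\le\ell_2\le\ell_1$ because no angle is obtuse. We check the two endpoints.

- At $\ell_2=\ell_1\cos\vartheta$, the inequality reads $\cos\vartheta\ge1-2\vartheta/\pi$. This holds by concavity.
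- At $\ell_2=\ell_1$, we use $3-2\cos\vartheta\le1+\pi^2w^2$. It then suffices that $(1-w)^2(1+\pi^2w^2)\le1$, that is, $\pi^2w(1-w)^2\le2-w$. The left side is at most $4\pi^2/27<3/2$, and the right side is at least $3/2$. ∎

### 4.4 Entries with Equal Means

For even $k$, an enclosing ball already gives the right upper bound on OPT. For odd $k$, we also need the Boolean structure of $X$, which is the purpose of Step 3 of Algorithm 1.

**Proposition 5.** *If $k\ge3$ and $m$ is constant on $X$, then $L\ge\rho_k\,\mathrm{OPT}/\sqrt{1+\epsilon}$.*

*Proof.* Subtracting the common nonnegative mean from both values can only lower the ratio, so assume that it is zero. If $R_0=0$, then $\mathrm{OPT}=0$. Otherwise, scale so that $R_0=1$.

Let $\nu$ be the final distribution of $\mathrm{Core}(0)$, and let $z=z_\nu$. By (4), the support of $\nu$ lies on the unit sphere around $z$. All of $X$ lies within distance $\sqrt{1+\epsilon}$ of $z$. Simplex comparison with $f(t)=t_+$ gives

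$$
\mathrm{OPT}\le c_k\sqrt{1+\epsilon}.\tag{5}
$$

Apply Proposition 4 to the support of $\nu$, and let $x,x'$ be the entries at maximum distance. Write this distance as $D=2\cos\omega$ with $0\le\omega\le\pi/4$. Their midpoint is at distance $w=\sin\omega$ from $z$.

For $y\in X$, let $v(y)$ be the total variance of the coordinates on which $x$ and $x'$ agree but $y$ differs from them. The squared distance from $y$ to the midpoint is $D^2/4+v(y)$. So Step 3 finds an entry $\hat y$ that attains $v=\max_{y\in X}v(y)$.

*Case 1: $v\le D^2/k^2$.* Any $k$ entries differ only on coordinates of total variance at most $D^2+kv$. Splitting these coordinates into independent pieces of equal variance, the definition of $\gamma_k$ gives

$$
\mathrm{OPT}\le\frac{\gamma_k}2\sqrt{D^2+kv}\le\frac{\gamma_k}2\Big(D+\frac{kv}{2D}\Big)\le\frac{\gamma_k}4\big(2D+\sqrt v\big).
$$

The distances from $\hat y$ to $x$ and $x'$ are $\sqrt{v+u}$ and $\sqrt{v+D^2-u}$ for some $u\in[0,D^2]$. By concavity, their sum is at least $\sqrt v+D$. Equation (2) gives $L\ge\frac\alpha4(2D+\sqrt v)\ge\rho_k\,\mathrm{OPT}$.

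*Case 2: $v>D^2/k^2$.* We first show that $w>3/(2k^2)$. Otherwise $w\le1/6$, and the triangle inequality gives

$$
v\le(\sqrt{1+\epsilon}+w)^2-(1-w^2)=\epsilon+2w\sqrt{1+\epsilon}+2w^2\le3.7/k^2.
$$

This is a contradiction, since $D^2=4(1-w^2)>3.8$.

By Proposition 4(a) and (2), we have $L\ge\alpha(\cos\omega+\frac12\sin\omega)$. The factor in parentheses is concave in $\omega$, and its square is $1+w(\cos\omega-3w/4)$. The square is at least $1+1.29/k^2$ at $w=3/(2k^2)$, and it equals $9/8$ at $\omega=\pi/4$. Both numbers are at least $(1-k^{-2})^{-1}$ for $k\ge3$. By (3), we conclude that $L\ge\alpha c_k/\gamma_k$, and (5) completes the proof. ∎

### 4.5 Arbitrary Nonnegative Means

Here the oracle certifies that entries with a high mean lie close to a common center. The next result turns such a certificate into an upper bound.

**Proposition 6.** *Let $k\ge3$. If $\|q_i\|\le1$ and $m_i\le\alpha(1-\|q_i\|^2)$ for $i=1,\dots,k$, then $\mathbb E\max_i(m_i+\langle g,q_i\rangle)\le b_k$.*

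*Proof.* Write $q_i=r_iu_i$ with $\|u_i\|=1$, and let $f(t)=\max_{0\le r\le1}\big(\alpha(1-r^2)+rt\big)$. This function is nondecreasing, and $m_i+\langle g,q_i\rangle\le f(\langle g,u_i\rangle)$. For $t\ge0$, we have $f(t)=t+(2\alpha-t)_+^2/(4\alpha)$. Simplex comparison gives the bound $\mathbb E f(M_k)=c_k+\eta_k$.

Now let $k\ge64$. Since $m_i\le2\alpha(1-r_i)$, we may raise each $m_i$ to this value. Each pair $(m_i,q_i)$ is then a convex combination of $(2\alpha,0)$ and $(0,u_i)$. The expected maximum is convex in each pair, so we may assume that every pair is one of these two extremes.

If no pair equals $(2\alpha,0)$, simplex comparison gives the bound $c_k$. Otherwise, at most $k-1$ unit vectors remain, and it gives the bound $\mathbb E\max\{2\alpha,M_{k-1}\}$. The Appendix shows that this is at most $c_k$. ∎

**Proposition 7.** *If $k\ge3$, then $\mathrm{OPT}\le(1+3\epsilon)(b_k/\alpha)L$.*

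*Proof.* If $U_B$ vanishes identically, then so does $U_X$, and $\mathrm{OPT}=0$. Otherwise, $U_B(\lambda)/\lambda^2$ is continuous and tends to $\infty$ and $0$ at the two ends of $(0,\infty)$. Choose $\lambda>0$ with $U_B(\lambda)=\alpha^2\lambda^2$, and put $R=\alpha\lambda$.

We first show that $L\ge\alpha R$. Let $\nu$ attain $U_B(\lambda)=R^2$. By (4), an entry in its support at distance $r$ from $z_\nu$ has $r\le R$ and mean

$$
m=\frac{\alpha(R^2-r^2)}R\ge\alpha(R-r).
$$

If $r=0$ for some such entry, that entry alone has value $\alpha R$. Otherwise, the unit vectors pointing from $z_\nu$ to the support have $0$ in their convex hull. Take the three entries and the cells given by Proposition 4(b). Then

$$
L\ge\sum_{i=1}^3\mathbb E\big[(m_i+r_i\langle g,u_i\rangle)\mathbf 1_{E_i}\big]\ge\sum_{i=1}^3\mathbb P(E_i)(m_i+\alpha r_i)\ge\alpha R.
$$

Next, let $R'=(1+3\epsilon)R$. By Proposition 2 and (4) applied to $X$, there is a center $z$ such that every entry satisfies $r^2+\lambda m\le RR'$, where $r$ is its distance from $z$. Hence $r\le R'$ and

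$$
m\le\alpha R'-\frac{\alpha r^2}R\le\alpha R'\Big(1-\frac{r^2}{R'^2}\Big).
$$

After translating by $z$ and scaling by $R'$, Proposition 6 gives $\mathrm{OPT}\le b_kR'$. ∎

## 5 Conclusion

Independence and a tractable deterministic problem do not suffice for an approximation scheme for the expected maximum. For two entries with nonnegative means, they are worth exactly a factor of $1/\sqrt2$. For entries with equal means, they are worth exactly $\rho_k$. In that setting, three entries admit a better guarantee than two, and further distinct entries do not improve the worst-case guarantee.

With unequal nonnegative means, our bounds do not match for $3\le k\le63$ or for odd $k\ge65$. For odd $k\ge5$, the constant $\gamma_k$ is known only within the interval (3). Our lower bounds apply also when correlations are allowed, but the algorithm needs independence. Finally, the hard sets are constructed for the purpose, and better ratios may be possible for specific sets such as paths or matchings.

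## References

Bădoiu M, Clarkson KL (2003) Smaller core-sets for balls. *SODA*.

Bergman D, Cardonha C, Imbrogno J, Lozano L (2021) Optimizing the expected maximum of two linear functions defined on a multivariate Gaussian distribution. arXiv:2112.07002; *INFORMS J. Comput.*, doi:10.1287/ijoc.2022.1259.

Clark CE (1961) The greatest of a finite set of random variables. *Oper. Res.* 9.

Dobzinski S, Vondrák J (2012) From query complexity to computational complexity. *STOC*.

Drygala M, Lattanzi S, Maggiori A, Stouras M, Svensson O, Vassilvitskii S (2025) Data-driven solution portfolios. *ITCS*.

Guruswami V, Sudan M (2000) List decoding algorithms for certain concatenated codes. *STOC*.

Hanaka T, Kiyomi M, Kobayashi Y, Kobayashi Y, Kurita K, Otachi Y (2023) A framework to design approximation algorithms for finding diverse solutions in combinatorial problems. *AAAI*.

Haugh MB, Singal R (2021) How to play fantasy sports strategically (and win). *Management Sci.* 67.

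Hunter DS, Vielma JP, Zaman T (2016) Picking winners in daily fantasy sports using integer programming. arXiv:1604.01455.

Kozlov MK, Tarasov SP, Khachiyan LG (1979) Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.* 20.

Linhart J (1977) Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Arch. Math.* 29.

Mehta A, Nadav U, Psomas A, Rubinstein A (2020) Hitting the high notes: Subset selection for maximizing expected order statistics. arXiv:2012.07935.

Montgomery-Smith SJ (1990) The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109.

Mulgund A (2026) Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

Nikolova E (2010) Approximation algorithms for reliable stochastic combinatorial optimization. *APPROX*.

Sudan M, Trevisan L, Vadhan S (2001) Pseudorandom generators without the XOR lemma. *J. Comput. System Sci.* 62.

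## Appendix: Estimates for the Simplex Constants

**The inequality $\mathbb E\max\{2\alpha,M_{k-1}\}\le c_k$ for $k\ge64$.** We must show that $\mathbb E(2\alpha-M_{k-1})_+\le c_k-c_{k-1}$.

Let $g_1,\dots,g_{k-1}$ be independent standard normal variables with average $\bar g$. We can write

$$
M_{k-1}=\sqrt{\tfrac{k-1}{k-2}}\,\max_i(g_i-\bar g)\ge\max_i(g_i-\bar g).
$$

The centered variable $\bar g$ is independent of the differences $g_i-\bar g$. Jensen's inequality, the bound $2\alpha<1.6$ and the log-concavity of $\Phi$ give

$$
\mathbb E(2\alpha-M_{k-1})_+\le\int_{-\infty}^{1.6}\Phi(t)^{k-1}\,dt\le\frac{\Phi(1.6)^k}{(k-1)\phi(1.6)}\le\frac{9.02\cdot0.9453^k}{k-1}.\tag{6}
$$

Let $\ell=\sqrt{2\ln k}\ge e_k$. The Mills ratio $\mathcal R(t)=\Phi(-t)/\phi(t)=\int_0^\infty e^{-tu-u^2/2}\,du$ is convex and decreasing, and $\mathcal R(\ell)\ge\ell/(1+\ell^2)$. The maximum of $k$ independent standard normal variables has density $k\Phi^{k-1}\phi$. So Jensen's inequality gives

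$$
e_k-e_{k-1}=\int\Phi(t)^{k-1}\Phi(-t)\,dt\ge\frac{\mathcal R(e_k)}k\ge\frac{\ell}{k(1+\ell^2)}.
$$

Moreover, $\sqrt{\frac{k-1}{k-2}}-\sqrt{\frac k{k-1}}\le\frac1{2(k-1)(k-2)}$. Therefore, for $k\ge64$,

$$
(k-1)\,\ell\,(c_k-c_{k-1})\ge\frac{63}{64}\cdot\frac{\ell^2}{1+\ell^2}-\frac{\ln k}{k-2}>0.8.
$$

The quantity $9.02\,\ell\cdot0.9453^k$ decreases for $k\ge64$ and is below $0.72$ at $k=64$. Together with (6), this proves the inequality.

**The inequality $\alpha/b_k>0.78\rho_k$ for $k\ge3$.** Simplex comparison with a repeated vector shows that $M_k$ is stochastically increasing in $k$. Hence $c_k\ge c_3$ and $\eta_k\le\eta_3$.

In polar coordinates, $M_3$ is the length of a planar standard Gaussian vector times the cosine of an independent uniform angle in $[-\pi/3,\pi/3]$. This gives $c_3=3\sqrt3\,\alpha/4>1.036$ and $\mathbb E M_3^2=1+3\sqrt3/(4\pi)$. It follows that

$$
\eta_3\le\frac{4\alpha^2-4\alpha c_3+\mathbb E M_3^2}{4\alpha}<0.205.
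$$

By (3),

$$
\frac{\alpha/b_k}{\rho_k}=\frac{\gamma_k}{b_k}\ge\sqrt{\frac89}\cdot\frac{c_3}{c_3+0.205}>0.78.
$$
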